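# Unbiased Zeroth-Order Methods for Black-Box Parabolic Equations Observed at a Fixed Time Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parabolic partial differential equation (PDE) with unknown coefficients can be approached through a simulator of the underlying diffusion. When the simulator reports the state only at multiples of a time step $\Delta$, existing error bounds contain a power of $\Delta$ that no amount of data reduces. We remove this error floor at a cost polynomial in the dimension $d$. We consider time-homogeneous, uniformly elliptic diffusions with bounded coefficients, bounds on $s\ge1$ of their derivatives, and any fixed $\Delta$ below an inverse polynomial in $d$. We construct exactly unbiased estimators of the drift and the diffusion matrix at a point. We do the same for the solution, gradient and Hessian of the linear equations in value iteration. With a weak simulator, accuracy $\varepsilon$ costs $\mathrm{poly}(d)\,\Delta^{-1}\varepsilon^{-2-4/s-\kappa}$ for any prescribed $\kappa>0$, and the exponent $2+4/s$ is optimal. With a strong simulator the optimal exponent is $2$. Consequently, a solver for fully nonlinear PDEs that uses transitions at an arbitrarily fine time resolution can be run on a fixed grid with polynomial overhead. A polynomial restriction on the step is necessary: for $\Delta\ge d^{-1/4}$, a weak simulator may need $\exp(cd^{1/4})$ queries.

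**Keywords:** black-box PDEs, weak and strong simulators, zeroth-order derivative estimators, unbiased simulation, curse of dimensionality

## 1. Introduction

Jia, Ouyang, Pham and Zhou (2026) study fully nonlinear parabolic PDEs whose linear part is the generator of an unknown diffusion. The diffusion is accessed through a *weak* simulator, which returns independent trajectories, or a *strong* one, which drives several trajectories with the same hidden noise. They learn the solution and its first two derivatives by value iteration, with zeroth-order derivative (ZOD) estimators as regression targets. With $N$ observation times and $B$ samples, their one-step errors in the two settings are of order
$$\big(N^{-1}+\mathrm{poly}(d)B^{-1/2}\big)^{1/4}\qquad\text{and}\qquad \big(N^{-1}+\mathrm{poly}(d)B^{-1/2}\big)^{1/2},$$
apart from logarithms and the approximation error of the networks.

The user controls $B$, but $N$ is often a property of the black box. The bounds then stop improving at a level set by its clock. This raises a basic question about the black-box formulation. *In high dimension, is a simulator with a fixed clock essentially less useful than knowledge of the coefficients?*

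We show that it is not, provided the step is below a threshold that does not depend on the desired accuracy. Our main contributions are the following.

- **Exact recovery of the generator.** We give an unbiased estimator of the coefficients at any point, with expected cost polynomial in $d$ (Theorem 5). No reversibility, sparsity or parametric form is assumed. For the weak simulator, bounds on first derivatives suffice.
- **Exact targets for value iteration.** We give unbiased estimators of the solution of a linear PDE and of its gradient and Hessian (Theorem 6). Both the discretization error and the ZOD bias disappear.
- **A general reduction.** Any algorithm that uses independent transitions over arbitrary time lags can be run with a fixed-step weak simulator, with polynomial overhead (Theorem 7).
- **Lower bounds.** The accuracy exponents are optimal up to an arbitrarily small loss. Coarse steps bring back the curse of dimensionality (Theorem 8).

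The main idea is an exact fixed-point equation for the coefficients. Its leading terms are observable on the grid. The rest depends on the dynamics between grid points, and parabolic smoothing makes this dependence weak in a Hölder norm. We turn the corresponding Schauder estimate into a sampling procedure and solve the equation by a subcritical branching recursion.

### Related Literature

In continuous-time reinforcement learning, Mou and Zhu (2024) and Zhu, Zhang and Zhang (2025) reduce the discretization error to $O(\Delta^n)$ using roughly $2n$ derivatives of the coefficients. Yao et al. (2026) study end-to-end guarantees with fixed-step data. Bounds of finite order remain positive at a fixed step. Section 2.1 explains why a method that does not use ellipticity cannot avoid this.

Recovering a generator from a fixed lag is a classical problem, with aliasing as its known obstruction (Phillips, 1973; Hansen and Scheinkman, 1995). Gobet, Hoffmann and Reiß (2004) obtain minimax rates in dimension one. Nickl (2024) treats reversible diffusions with scalar diffusivity in a fixed dimension. These works use a single passive trajectory and allow any lag. We use restarts and restrict the lag, and in return obtain general coefficients and polynomial dependence on $d$.

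Several of our tools are known:

- Debiasing by a random level is due to McLeish (2011) and Rhee and Glynn (2015).
- Higher-order kernels in zeroth-order estimation go back to Polyak and Tsybakov (1990).
- Coefficient freezing underlies the unbiased simulation methods of Bally and Kohatsu-Higa (2015) and Henry-Labordère, Tan and Touzi (2017).
- Branching with derivative weights appears in Henry-Labordère et al. (2019).

The methods in the last two items take the coefficients as known. Here the coefficients are the output of the recursion.

Section 2 describes the problem. Section 3 develops the probabilistic representations, and Section 4 assembles the algorithm. Section 5 states the guarantees and lower bounds, and Section 6 concludes. Proofs are in the Appendix.

## 2. Problem Description and Preliminaries

We consider
$$\partial_tv+\mathcal Lv+f(x,v,\nabla v,\nabla^2v)=0\ \text{ on }[0,T)\times\mathbb R^d,\qquad v(T,\cdot)=g. \tag{2.1}$$
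Here $\mathcal L=\sum a_{ij}\partial_{ij}+\sum b_i\partial_i$ generates the diffusion
$$dX_t=b(X_t)\,dt+\sqrt2\,\sigma(X_t)\,dW_t,\qquad \sigma\sigma^\top=a.$$
Let $X^x$ be the solution started at $x$, and let $P_t\psi(x)=\mathbb E\psi(X_t^x)$. Value iteration replaces (2.1) by a sequence of linear equations
$$\partial_tv+\mathcal Lv+\tilde f(t,x)=0,\qquad v(T,\cdot)=g, \tag{2.2}$$
where $\tilde f$ is $f$ evaluated at the previous iterate. The functions $\tilde f$ and $g$ can be evaluated pointwise. The coefficients are unknown.

Fix a step $\Delta\in(0,1]$. We use fixed-step versions of the two simulators of Jia et al. (2026). Different queries use independent noise.

**Condition 1 (weak simulator).** A query $x$ returns one sample of $X^x_\Delta$.

**Condition 2 (strong simulator).** A query $(x_1,\dots,x_k)$ returns $(X_\Delta^{x_1},\dots,X_\Delta^{x_k})$, all driven by one hidden Brownian motion.

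Concatenating queries gives every multiple of $\Delta$. Nothing is observed in between.

**Assumption 1.** The coefficients are smooth, with bounded derivatives of every order. For a known integer $s\ge1$ and a known $K\ge1$, we have $a\succeq I/K$, and the entries of $a,b$ and their partial derivatives up to order $s$ are bounded by $K$. When the strong simulator is used, $s\ge3$ and $\sigma$ satisfies the same smoothness conditions and upper bounds.

Assumption 1 holds throughout. Smoothness beyond order $s$ only justifies differentiation, and no estimate depends on it.

The *cost* of an algorithm counts simulated transitions, evaluations of $\tilde f$ and $g$, uniform and Gaussian draws, and elementary operations on real numbers. Put
$$M=2dK,\qquad p_*=\begin{cases}\dfrac{2s+4}{s+4}&\text{for the weak simulator},\\[4pt] 2&\text{for the strong simulator}.\end{cases}$$
We write $p'=p/(p-1)$. Thus $p_*'$ equals $2+4/s$ and $2$, respectively.

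The letter $c$ denotes a positive constant that may change from line to line. It depends only on $s$ and on the moment and Hölder exponents in use. Since $M\ge2$, a factor $M^c$ absorbs such constants. Vectors and matrices carry the Euclidean norm $|\cdot|$ and have at most $M^c$ entries.

Let $D\psi=(\partial^\alpha\psi)_{1\le|\alpha|\le2}$, with one row for each component of $\psi$. Let $\theta(x)$ be the column vector with entries $b_i$, $a_{ii}$ and $2a_{ij}$ for $i<j$, so that
$$\mathcal L\psi=(D\psi)\,\theta .$$
Let $\mathcal C$ be the convex set of constant coefficient vectors for which $a\succeq I/(2K)$ and the entries of $a,b$ are bounded by $2K$. Define $\Pi(\vartheta)=\vartheta$ on $\mathcal C$. Outside $\mathcal C$, let $\Pi$ return the vector with $a=I$, $b=0$. Each $\theta(x)$ is at distance at least $M^{-c}$ from the complement of $\mathcal C$, so
$$|\Pi(\vartheta)-\theta(x)|\le M^c|\vartheta-\theta(x)|. \tag{2.3}$$

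### 2.1 Can a Higher-Order Scheme Remove the Floor?

Take $d=1$, $a=0$ and $\Delta\le1/2$. The drifts $1$ and $(1+\Delta^s\cos(2\pi x/\Delta))^{-1}$ have $s$ derivatives bounded uniformly in $\Delta$. Both move every $x$ to $x+\Delta$ in time $\Delta$. Without noise, the coefficients therefore cannot be recovered beyond order $\Delta^s$.

The other structural assumptions also matter. With $a=1$, the time-dependent drift $\Delta^s\sin(2\pi t/\Delta)$ is invisible on the grid. So is the unbounded drift $(2\pi/\Delta)(-x_2,x_1)$ when $a=I$ on $\mathbb R^2$.

## 3. Exact Probabilistic Representation of Derivatives

### 3.1 Samplers

Second derivatives of the heat kernel are not integrable in time. They become integrable when tested against increments of a Hölder function. We therefore estimate increments as well as values.

Fix $\gamma\in(0,1)$ and $p\in(1,2]$. Let $\|F\|_\gamma$ be the larger of $\sup|F|$ and the $\gamma$-Hölder constant of $F$ in $x$, taken uniformly in $t$.

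**Definition.** A *$(\gamma,p)$-sampler* $\hat F$ of $F(t,x)$ is a randomized procedure that answers two kinds of requests, with fresh randomness at every call:

- a *value request* returns $\hat F(t,x)$, with mean $F(t,x)$;
- an *increment request* returns $\hat F(t,x,y)$, with mean $F(t,x)-F(t,y)$.

Its *size* $\|\hat F\|$ is the least $N$, assumed finite, such that all requests satisfy
$$\|\hat F(t,x)\|_{L^p}\le N,\qquad \|\hat F(t,x,y)\|_{L^p}\le N|x-y|^\gamma .$$
Its *error* is the size obtained after subtracting the exact answers.

The exact answers form a sampler of size $\|F\|_\gamma$. We omit $t$ for functions of $x$ alone.

**Lemma 1.**

(a) Samplers of $F$ and $G$ give samplers of $F+G$ and $FG$, of sizes at most $\|\hat F\|+\|\hat G\|$ and $2\|\hat F\|\|\hat G\|$. Each calls $\hat F$ once and $\hat G$ once.

(b) The average of $n$ independent calls to $\hat F$ has error at most $M^cn^{-1/p'}\|\hat F\|$. The same holds for estimators of values alone.

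(c) Let $1<p<q\le2$ and $\gamma=(1-q'/p')/2$. Suppose $\|F\|_{1/2}\le H$, and the values of $F$ have unbiased estimators with $L^q$ norm at most $H$. These extend to a $(\gamma,p)$-sampler of size at most $M^cH$, which makes at most two calls to them on average.

### 3.2 A Sampled Schauder Estimate

Define
$$\mathcal TF(t)=D\int_0^tP_{t-r}F(r)\,dr .$$
This involves the semigroup at all short times, including unobserved ones. The next result samples it from noisy coefficients. A *pilot* is a randomized procedure that, given $x$, returns some $\theta_0(x)\in\mathcal C$. It may be biased.

**Proposition 2.** There is $A=M^c$ such that the following holds with $\eta=1/(6A)$. Let $\hat\theta$ be a sampler of $\theta$ of size at most $\Lambda$, let $\theta_0$ be a pilot, and let $t_*\le1$. Suppose that for all $x$,
$$\|\hat\theta(x)-\theta(x)\|_{L^p}\le\eta,\qquad\|\theta_0(x)-\theta(x)\|_{L^p}\le\eta,\qquad(\Lambda+\operatorname{Lip}\theta)\,t_*^{\gamma/2}\le\eta. \tag{3.1}$$
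Then every sampler $\hat F$ of a continuous function $F$ on $[0,t_*]\times\mathbb R^d$ gives a sampler of $\mathcal TF$ of size at most $2A\|\hat F\|$. Its values have $L^p$ norm at most $2A\|\hat F\|t_*^{\gamma/2}$.

This sampler calls $\hat F$ once. On average it makes two calls to $\hat\theta$, three calls to the pilot, and at most $M^c$ other operations.

The bias of the pilot does not pass to the output. It affects only the size.

### 3.3 Unbiased Zeroth-Order Derivative Estimators

Let $\Phi(y)$ be the column vector of the functions $\sin y_i$, $\cos y_i$ and all their pairwise products, including squares. By the angle-subtraction formula, there is a known matrix $R(x)$ of trigonometric polynomials such that
$$\big(R(x)\Phi(y)\big)_\alpha=\frac1{\alpha!}\prod_i\sin^{\alpha_i}(y_i-x_i),\qquad1\le|\alpha|\le2 .$$
Differentiating in $y$ at $y=x$ gives
$$R\,D\Phi=I. \tag{3.2}$$
Put $u(t)=P_t\Phi$. At grid times, the simulator provides bounded unbiased estimates of $u$.

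**Lemma 3.** For $\delta\in(0,1/2]$ there is $t_1=M^{-c}$ such that, for $t\le t_1$,
$$\max_{|\beta|\le s+1}\|\partial^\beta u(t)\|_{1-\delta}\le M^c,\qquad |Du(t)-D\Phi|\le M^ct^{1/4}. \tag{3.3}$$
Moreover, for all $t>0$ and bounded continuous $\psi$,
$$\sup|\nabla P_t\psi|\le M^c(1+t^{-1/2})\sup|\psi|. \tag{3.4}$$

**Proposition 4.** Let $1<p<p_*$ for the weak simulator, and $p=2$ for the strong one. There are $\gamma=\gamma(s,p)\in(0,1/2)$ and $t_1=M^{-c}$ with the following property. For every multiple $t\le t_1$ of $\Delta$, the functions $u(t)$ and $Du(t)$ have $(\gamma,p)$-samplers of size at most $M^c$ and expected cost at most $M^c/\Delta$.

This is the only step of the construction in which the two simulators differ. The exponent $p_*$ for the weak simulator arises because we estimate two derivatives of a function that has almost $s+2$.

## 4. The Branching Algorithm

### 4.1 A Fixed-Point Equation for the Coefficients

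Let $\tau$ be a positive multiple of $\Delta$, and define
$$m=R\,\frac{u(\tau+\Delta)-u(\tau)}{\Delta},\qquad B=I-R\,Du(\tau).$$
Both involve only grid times.

Put $w=t\,\partial_tu$. The functions $u-\Phi$ and $w$ vanish at $t=0$ and satisfy
$$(\partial_t-\mathcal L)(u-\Phi)=(D\Phi)\theta,\qquad(\partial_t-\mathcal L)w=\partial_tu=(Du)\theta.$$
Hence
$$Du=D\Phi+\mathcal T[(D\Phi)\theta],\qquad Dw=\mathcal T[(Du)\theta]. \tag{4.1}$$
Also $R\,\partial_tu(\tau)=\theta-B\theta$ and $\partial_t^2u=(Dw)\theta/t$. Taylor's formula in time now gives the exact identity
$$\theta=m+B\theta+e,\qquad e=-\Delta\int_0^1\frac{1-\lambda}{\tau+\lambda\Delta}\,R\,Dw(\tau+\lambda\Delta)\,\theta\,d\lambda. \tag{4.2}$$

The two scales play different roles. A small $\tau$ makes $B$ uniformly small. A small ratio $\Delta/\tau$ makes $e$ small in Hölder norm. Finite-order schemes discard a remainder of this kind. We sample it instead, using (4.1) and recursive calls for $\theta$.

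### 4.2 Parameters and Implementation

Take $p,\gamma,t_1$ from Proposition 4, with $t_1$ small enough for (3.3). Take $A,\eta$ from Proposition 2.

The function $m$ is the average of $R\,Du(t)\,\theta$ over $t\in[\tau,\tau+\Delta]$. By (3.2) and (3.3), there is $\Gamma=M^c$, independent of $\Delta\le\tau\le t_1/2$, such that
$$\|\theta\|_\gamma,\ \operatorname{Lip}\theta,\ \|R\|_\gamma,\ \|D\Phi\|_\gamma,\ \|m\|_\gamma,\ \|B\|_\gamma\le\Gamma,\qquad |m-\theta|,\ |B|\le\Gamma(2\tau)^{\gamma/2}. \tag{4.3}$$
Enlarge $\Gamma$ so that it also bounds the constant in (2.3). Choose $\tau_0=M^{-c}$ with
$$2\tau_0\le t_1,\qquad36\Gamma^2(2\tau_0)^{\gamma/2}\le\eta, \tag{4.4}$$
and set
$$\Lambda=35\Gamma^2,\qquad\nu=\frac{\eta}{20\Gamma},\qquad\Delta_0=\frac{\nu\tau_0}{5120A^2\Gamma^2\Lambda^3}. \tag{4.5}$$

Suppose $\Delta\le\Delta_0$. By concatenating queries, replace $\Delta$ by a multiple of it in $[\Delta_0/2,\Delta_0]$. Let $\tau\in[\tau_0/2,\tau_0]$ be a multiple of this new step, and put $t_*=2\tau$.

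Proposition 4 and Lemma 1 give samplers $\hat m$ and $\hat B$ with error at most $\nu$. The pilot is $\theta_0(x)=\Pi(\hat m(x))$.

> **Algorithm 1: the sampler $\hat\theta$**
>
> **Input:** a value request or an increment request.
>
> 1. Let $Y$ be the answer of $\hat m$ to the request.
> 2. Choose one of three cases.
>    - With probability $1/4$, answer the request for $B\theta$ using Lemma 1(a). Add $4$ times the answer to $Y$.
>    - With probability $1/32$, draw $\lambda$ uniformly from $[0,1]$ and answer the request for $e$ using (4.1), (4.2), Lemma 1(a) and Proposition 2. Add $32$ times the answer to $Y$.
>    - Otherwise leave $Y$ unchanged.
> 3. Return $Y$.
>
> Every request for $\theta$ in step 2 is answered by an independent run of Algorithm 1.

The algorithm visits finitely many random points. It never fits a global model of the coefficients.

## 5. Convergence Analysis

### 5.1 Recovery of the Generator

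**Theorem 5.** Let $1<p<p_*$ for the weak simulator, and $p=2$ for the strong one. There is $c=c(s,p)$ such that, if $\Delta\le M^{-c}$, then for every $x\in\mathbb R^d$ Algorithm 1 terminates almost surely and
$$\mathbb E\,\hat\theta(x)=\theta(x),\qquad\|\hat\theta(x)-\theta(x)\|_{L^p}\le1,\qquad\mathbb E[\mathrm{cost}]\le M^c/\Delta .$$
For every $\varepsilon\in(0,1)$, an average of independent runs has $L^p$ error at most $\varepsilon$ and expected cost at most $M^c\Delta^{-1}\varepsilon^{-p'}$.

For the weak simulator, $p'$ can be any number larger than $2+4/s$. For the strong simulator, $p'=2$. The condition on $\Delta$ depends on $p$ but not on $\varepsilon$.

The theorem also applies to a controlled diffusion whose simulator holds each action constant for time $\Delta$, if Assumption 1 holds for each action. It then gives unbiased estimates of the coefficients of the continuous-time Hamilton–Jacobi–Bellman equation, including a controlled diffusion matrix.

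### 5.2 Black-Box PDEs

**Theorem 6.** Let $1<p<p_*$. Suppose $\tilde f$ is continuous and $g\in C^3$. Let $H$ bound $|\tilde f|$, the Lipschitz constant of $\tilde f$ in $x$, and the partial derivatives of $g$ of orders $0$ to $3$.

There is $c=c(s,p)$ such that, if $\Delta\le M^{-c}$, the following holds for the bounded solution $v$ of (2.2). For every $(t,x)$, one can generate a random vector $Y$ with
$$\mathbb EY=(v,\nabla v,\nabla^2v)(t,x),\qquad\|Y\|_{L^p}\le(1+T)HM^c,\qquad\mathbb E[\mathrm{cost}]\le(1+T)M^c/\Delta .$$

Thus each step of value iteration has targets whose mean is the exact next iterate and its derivatives. Neither $t$ nor $T$ needs to be a grid time.

**Theorem 7.** Consider any algorithm that samples at most $Q$ transitions $X^x_t$, each with independent noise, choosing $x\in\mathbb R^d$ and $t\in(0,T]$ adaptively. There is an absolute constant $c$ with the following property. If $\Delta\le M^{-c}$ and $\varepsilon\in(0,1)$, the algorithm can be run with the weak simulator of Condition 1 at expected additional cost at most
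$$\Delta^{-1}\big((1+T)MQ/\varepsilon\big)^c .$$
The law of its output changes by at most $\varepsilon$ in total variation.

No stability property of the algorithm is needed. For example, the one-point method of Jia et al. (2026) uses $O(N^2)$ transitions per training sample. Under their hypotheses and Assumption 1, their total error bound for the fully nonlinear equation (2.1) is therefore available for every $N$, using data from one fixed grid. The failure probability increases by at most $\varepsilon$.

The reduction also covers the multilevel Picard method of Hutzenthaler, Jentzen and von Wurstemberger (2020), which uses exact transitions over random lags.

### 5.3 Lower Bounds

Algorithms here may be randomized and adaptive, and may use unlimited computation.

**Theorem 8.**

(a) Fix $d\ge2$, $s$, $K$, $\Delta$ and $T$. There is $c_0>0$ such that the following holds for all large $Q$. Every estimator of $\theta(0)$ using at most $Q$ weak queries has, for some coefficients satisfying Assumption 1, error at least
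$$c_0\,(Q\log^2Q)^{-s/(2s+4)}$$
with probability at least $1/4$. The same holds for $\nabla^2v(0,0)$ in (2.2), for a fixed pair of smooth data $\tilde f,g$. With the strong simulator, the corresponding bound for $\theta(0)$ is $c_0Q^{-1/2}$.

(b) There are $K=K(s)$ and $c_0>0$ such that the following holds for all large $d$ and all $\Delta\in[d^{-1/4},1]$. Suppose an algorithm estimates $\theta(x)$ within distance $1$ with probability at least $3/4$, for every $x$ and all coefficients satisfying Assumption 1. Then it needs at least $\exp(c_0d^{1/4})$ weak queries.

Part (a) shows that the exponent $2+4/s$ in Theorems 5 and 6 cannot be lowered. Part (b) shows that the observation frequency must grow polynomially with the dimension. By Theorem 5, it need not grow with the accuracy.

## 6. Concluding Remarks

For bounded, time-homogeneous, uniformly elliptic coefficients, a weak simulator with a sufficiently small fixed step gives access to the coefficients at any accuracy and at polynomial cost. Common noise improves the accuracy exponent from $2+4/s$ to $2$.

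These results concern the cost of black-box access. They do not remove the approximation or optimization errors of a nonlinear PDE solver. The powers of $M$ are large and have not been optimized, and we make no claim of practical efficiency. We leave open the exact threshold for $\Delta$ and the extension to drifts of linear growth.

## Appendix A. Proof of Statements

### A.1 Proof of Lemma 1

(a) Sums are immediate. For a value of $FG$, multiply independent answers. For an increment, return one of
$$2\hat F(t,x,y)\hat G(t,x),\qquad2\hat F(t,y)\hat G(t,x,y), \tag{A.1}$$
each with probability $1/2$. Independence gives the mean and the size.

(b) Independent centered real variables satisfy $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$ for $1\le p\le2$ (von Bahr and Esseen, 1965). Apply this to each coordinate.

(c) Put $\rho=|x-y|^{1/2}$. If $\rho\ge1$, return the difference of two value estimates. If $0<\rho<1$, let $n=\lceil\rho^{-q'}\rceil$. With probability $1/n$, return the sum of $n$ independent such differences. Otherwise return zero.

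The mean is correct, and the expected number of calls is two. By (b), the sum has $L^q$ norm at most
$$nH\rho+M^cHn^{1/q}\le M^cHn\rho.$$
The output therefore has $L^p$ norm at most $M^cHn^{1/p'}\rho\le M^cH|x-y|^\gamma$. ∎

### A.2 Proof of Proposition 2

Give a value request $(t,x)$ the weight $\omega=t_*^{\gamma/2}$, and an increment request $(t,x,x')$ the weight $\omega=|x-x'|^\gamma$. Call a request *local* if it is a value request or if $|x-x'|^2\le t_*$. For a value request, set $x'=x$.

**Step 1: constant coefficients.** Fix $\theta_0\in\mathcal C$, with components $a_0,b_0$. Let $Q_r$ be its semigroup and $\mathcal T_0$ the corresponding operator.

We claim that for each local request one can draw $(\Omega,t',y,z)$, with $t'\le t$ and $z\in\{x,x'\}$, as follows. For every $G$ with $\|G\|_\gamma<\infty$, the exact answer for $\mathcal T_0G$ is
$$\mathbb E\big[(G(t',y)-G(t',z))\,\Omega\big],\qquad\text{and}\qquad\big\||\Omega|\,|y-z|^\gamma\big\|_{L^2}\le A_0\,\omega. \tag{A.2}$$
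Here $A_0=M^c$ is uniform in $\theta_0$.

Write $Q_r\psi(x)=\mathbb E\psi(x+Y_r)$, where $Y_r=rb_0+\sqrt{2r}\,C_0\xi$. The matrix $C_0$ is the Cholesky factor of $a_0$, and $\xi$ is standard normal. Differentiating the Gaussian density gives
$$\partial^\alpha Q_r\psi(x)=\mathbb E[\psi(x+Y_r)H_r^\alpha],\qquad1\le|\alpha|\le3.$$
The weights are explicit polynomials in $\xi$. For $r\le1$,
$$\mathbb EH_r^\alpha=0,\qquad|H_r^\alpha|\le M^cr^{-|\alpha|/2}(1+|\xi|)^3,\qquad|Y_r|\le M^c\sqrt r\,(1+|\xi|).$$

Let $k_r=DQ_rG(t-r)$, so that $\mathcal T_0G(t)=\int_0^tk_r\,dr$. With $H_r=(H_r^\alpha)_{1\le|\alpha|\le2}$,
$$k_r(z)=\mathbb E\big[(G(t-r,z+Y_r)-G(t-r,z))H_r\big],\qquad\big\||H_r||Y_r|^\gamma\big\|_{L^2}\le M^cr^{\gamma/2-1}. \tag{A.3}$$
For a value request, draw $r\in(0,t)$ with density proportional to $r^{\gamma/2-1}$, and let $\Omega$ be $H_r$ divided by that density. This proves (A.2) for values.

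For an increment, put $\rho=|x-x'|$. Let $\bar x$ be uniform on the segment $[x,x']$, and put $H'_r=\big(\sum_i(x-x')_iH_r^{\alpha+e_i}\big)_{1\le|\alpha|\le2}$. For $r\ge\rho^2$,
$$\begin{gathered}k_r(x)-k_r(x')=\mathbb E\big[(G(t-r,\bar x+Y_r)-G(t-r,x))H_r'\big],\\ \big\||H'_r|\,|\bar x+Y_r-x|^\gamma\big\|_{L^2}\le M^c\rho\,r^{(\gamma-3)/2}.\end{gathered} \tag{A.4}$$
Split the requested increment as
$$\int_0^{t\wedge\rho^2}k_r(x)\,dr-\int_0^{t\wedge\rho^2}k_r(x')\,dr+\int_{t\wedge\rho^2}^t\big(k_r(x)-k_r(x')\big)\,dr .$$
Choose one of the three terms uniformly. Draw $r$ with density proportional to the bound in (A.3) for the first two terms, or in (A.4) for the third. Divide the signed weight by that density and multiply by three. If the interval is empty, take $\Omega=0$. Claim (A.2) follows from
$$\int_0^{\rho^2}r^{\gamma/2-1}dr=\frac{2\rho^\gamma}{\gamma},\qquad\rho\int_{\rho^2}^\infty r^{(\gamma-3)/2}dr=\frac{2\rho^\gamma}{1-\gamma}.$$

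**Step 2: the procedure.** Assume first that $F$ has bounded spatial derivatives of all orders. Then so does $Z=\mathcal TF$. For every $\theta_0\in\mathcal C$, Duhamel's formula gives
$$Z=\mathcal T_0G,\qquad G=F+Z(\theta-\theta_0). \tag{A.5}$$
At time $t'$, we have
$$G(y)-G(z)=[F(y)-F(z)]+Z(y)[\theta(y)-\theta(z)]+[Z(y)-Z(z)](\theta(z)-\theta_0). \tag{A.6}$$

To answer a local request, proceed as follows.

1. Draw the pilot $\theta_0=\theta_0(x)$, and then draw $(\Omega,t',y,z)$ as in Step 1.
2. Choose one of the three terms in (A.6) uniformly.
3. Estimate its factors independently, using $\hat F$, $\hat\theta$ or a recursive call for $Z$.
4. Multiply the result by $3\Omega$.

For a nonlocal increment, apply this procedure to the value at $x$ or at $x'$, with equal probabilities. Multiply the result by $2$ or $-2$, respectively.

Each stage ends the recursion with probability $1/3$ by calling $\hat F$. Otherwise it calls $\hat\theta$ once and continues. This gives almost sure termination and the stated call counts.

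**Step 3: mean and size.** Let $\hat Z_n$ be the procedure in which the call at depth $n$ receives its exact answer. Let $N_n$ be the supremum, over requests, of the $L^p$ norm of its answer divided by $\omega$. Then $N_0<\infty$.

Condition on $(\theta_0,\Omega,t',y,z)$. Since $|z-x|\le\sqrt{t_*}$, the three estimates used by $\hat Z_{n+1}$ have $L^p$ norms at most $|y-z|^\gamma$ times
$$\|\hat F\|,\qquad\Lambda t_*^{\gamma/2}N_n,\qquad\big(\eta+\sqrt{t_*}\operatorname{Lip}\theta+|\theta(x)-\theta_0|\big)N_n,$$
respectively. Apply (A.2) conditionally on $\theta_0$, and then use (3.1). With $A=6A_0$, which allows for the factor two in nonlocal requests,
$$N_{n+1}\le A\big(\|\hat F\|+3\eta N_n\big)=A\|\hat F\|+N_n/2 .$$
Hence $\sup_n N_n<\infty$ and $\limsup_n N_n\le2A\|\hat F\|$.

By (A.2), (A.5) and induction, each $\hat Z_n$ is unbiased. Using the same random choices, $\hat Z_n$ agrees with the untruncated procedure for all large $n$, almost surely. Since $p>1$, uniform integrability gives unbiasedness of the limit. Fatou's lemma gives its size.

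**Step 4: general $F$.** Use exact answers in Steps 2 and 3 and take expectations. This gives $\|\mathcal TF\|_\gamma\le2A\|F\|_\gamma$ for smooth $F$.

For general $F$, mollify in space. The functions $\int_0^tP_{t-r}F(r)\,dr$ converge uniformly, and their first two derivatives have uniformly bounded $\gamma$-Hölder norms. By interpolation, these derivatives converge in every smaller Hölder norm. Thus $N_0<\infty$ and (A.5) hold for $F$, and Steps 2 and 3 apply unchanged. ∎

### A.3 Proof of Lemma 3

Apply Proposition 2 with $\gamma=1-\delta$, exact samplers and the exact pilot $\theta(x)$. Taking expectations gives, for $t\le t_1=M^{-c}$,
$$\|\mathcal TF\|_{1-\delta}\le M^c\|F\|_{1-\delta},\qquad|\mathcal TF(t)|\le M^ct^{1/4}\|F\|_{1-\delta}. \tag{A.7}$$
Since $Du-D\Phi=\mathcal T[\mathcal L\Phi]$, this proves the second bound in (3.3). Together with the boundedness of $u$, it proves the first for $|\beta|\le2$.

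For $1\le|\beta|=j\le s-1$, the function $z=\partial^\beta(u-\Phi)$ vanishes at time zero and solves
$$(\partial_t-\mathcal L)z=\partial^\beta\mathcal L\Phi+[\partial^\beta,\mathcal L](u-\Phi).$$
The right side contains derivatives of $\theta$ up to order $s-1$, which are bounded and Lipschitz. It contains derivatives of $u$ up to order $j+1$. By induction and (A.7), the derivatives of $u$ of order $j+2$ satisfy (3.3).

For (3.4), it suffices by approximation to treat smooth $\psi$ with bounded derivatives. Let $z=P_t\psi$. Ellipticity and Young's inequality give
$$(\partial_t-\mathcal L)z^2\le-\tfrac2K|\nabla z|^2,\qquad(\partial_t-\mathcal L)|\nabla z|^2\le M^c|\nabla z|^2.$$
Thus $Kz^2+t|\nabla z|^2$ is a subsolution for $t\le M^{-c}$. The maximum principle gives $t|\nabla z|^2\le K\sup|\psi|^2$ on that interval. The semigroup property handles larger times. ∎

### A.4 Proof of Proposition 4

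Fix a component $U=P_t\Phi_k$ and a multi-index $|\alpha|\le2$. It suffices to sample $\partial^\alpha U$. Put $h_j=2^{-j}$ for $j\ge0$. A path to time $t$ costs at most $1/\Delta$ transitions.

**Weak simulator.** Choose $q\in(p,p_*)$. Since $q<p_*$, there is $\delta\in(0,1/2]$ with
$$(q-1)(2s+4+\delta)<q(s-\delta). \tag{A.8}$$
Take $t_1$ from Lemma 3. Let $G_h\psi(x)=\mathbb E\psi(x+h\xi)$ with $\xi$ standard normal, and define
$$J_h=I-(I-G_h)^s=\sum_{i=1}^s(-1)^{i+1}\binom si G_{\sqrt i\,h}.$$
This operator preserves polynomials of degree at most $s-1$. Taylor's formula and (3.3) give
$$|J_h\partial^\alpha U-\partial^\alpha U|\le M^ch^{s-\delta}.$$
Put $d_0=\partial^\alpha J_1U(x)$ and $d_j=\partial^\alpha(J_{h_j}-J_{h_{j-1}})U(x)$ for $j\ge1$. Then
$$\sum_{j\ge0}d_j=\partial^\alpha U(x),\qquad|d_j|\le M^c2^{-j(s-\delta)}.$$

Let $\mathrm{He}_\alpha$ be the Hermite polynomial of index $\alpha$. The one-point ZOD estimator
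$$h^{-|\alpha|}\,\mathrm{He}_\alpha(\xi)\,\Phi_k(X_t^{x+h\xi})$$
has mean $\partial^\alpha G_hU(x)$ and $L^2$ norm at most $2h^{-|\alpha|}$. A combination of at most $2s$ of these estimates $d_j$ with $L^2$ norm $O(2^{2j})$. Average $n_j=2^{j(2s+4)}$ copies to obtain an unbiased $\hat d_j$ with
$$\|\hat d_j\|_{L^2}\le M^c2^{-j(s-\delta)}.$$

Draw $j$ with probability $\pi_j$ proportional to $2^{-j(2s+4+\delta)}$, and return $\hat d_j/\pi_j$. This is unbiased for $\partial^\alpha U(x)$. The expected number of paths is bounded because $\sum\pi_jn_j<\infty$. By (A.8), the $q$th moment is at most
$$M^c\sum_j\pi_j^{1-q}2^{-jq(s-\delta)}\le M^c .$$
Finally, $\|\partial^\alpha U\|_{1/2}\le M^c$ by (3.3), so Lemma 1(c) gives the sampler.

**Strong simulator.** Take $\gamma=1/4$. The flow is smooth in $x$, and its derivatives solve the differentiated stochastic differential equation (Kunita, 2019, Chapter 3). At orders one to three, this equation is linear in the highest derivative. Its forcing is polynomial in the lower derivatives, and all its coefficients are bounded by $M^c$.

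The Burkholder–Davis–Gundy and Grönwall inequalities therefore bound each fixed moment of these derivatives by $M^c\exp(M^ct)$. For $t\le M^{-c}$, the random function $\Psi(x)=\Phi_k(X_t^x)$ thus satisfies
$$\|\partial^\beta\Psi(x)\|_{L^2}\le M^c,\qquad|\beta|\le3.$$

Let $\partial_h^\alpha$ be the forward difference quotient with step $h$. It averages $\partial^\alpha$ over shifts of length at most $2h$. Put $\zeta_0=\partial_1^\alpha\Psi$ and $\zeta_j=(\partial_{h_j}^\alpha-\partial_{h_{j-1}}^\alpha)\Psi$ for $j\ge1$. Then $\|\zeta_j(x)\|_{L^2}\le M^c2^{-j}$, and
$$\|\zeta_j(x)-\zeta_j(y)\|_{L^2}\le M^c\min(2^{-j},|x-y|)\le M^c2^{-3j/4}|x-y|^{1/4}.$$
Each of these variables needs a bounded number of paths with common noise.

Draw $j$ with probability $2^{-j-1}$, and divide the relevant variable by that probability. The means telescope to the required answers. The second moments are bounded because $\sum_j2^j2^{-3j/2}<\infty$. ∎

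### A.5 Proof of Theorem 5

We use the parameters of Section 4.2. By (4.3)–(4.5), $|m-\theta|\le\nu$ and $|B|\le\nu$. Therefore
$$\|\hat m(x)-\theta(x)\|_{L^p}\le2\nu,\qquad\|\hat B(x)\|_{L^p}\le2\nu,\qquad\|\hat m\|,\ \|\hat B\|\le2\Gamma.$$
By (2.3), the pilot has $L^p$ error at most $2\Gamma\nu\le\eta$. The last condition in (3.1) follows from (4.4).

**Step 1: an invariant.** Call a sampler of $\theta$ *good* if its size is at most $\Lambda$ and its values have $L^p$ error at most $\eta$. Its values then have norm at most $2\Gamma$. We show that if the recursive calls in Algorithm 1 are answered by a good sampler, the resulting procedure is good.

Proposition 2 applies. With Lemma 1(a), it gives the following bounds.

| Function | Size at most | Mean number of calls for $\theta$ |
|---|---|---|
| $(D\Phi)\theta$ | $2\Gamma\Lambda$ | 1 |
| $Du$ | $5A\Gamma\Lambda$ | 3 |
| $(Du)\theta$ | $10A\Gamma\Lambda^2$ | 4 |
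| $Dw$ | $20A^2\Gamma\Lambda^2$ | 6 |
| $R(Dw)\theta$ | $80A^2\Gamma^2\Lambda^3$ | 7 |

By (4.2) and (4.5), the sampler of $e$ satisfies
$$32\|\hat e\|\le2560A^2\Gamma^2\Lambda^3\,\Delta/\tau\le\nu .$$
The procedure is unbiased by (4.2). Its values have $L^p$ error at most
$$2\nu+4(2\nu)(2\Gamma)+\nu\le19\Gamma\nu\le\eta .$$
By (A.1), its increments have norm at most $|x-y|^\gamma$ times
$$2\Gamma+8\max(4\Gamma^2,2\nu\Lambda)+\nu\le35\Gamma^2=\Lambda,$$
where we used $\nu\le1/20$. The procedure is therefore good.

**Step 2: termination and cost.** For every request, the mean number of direct recursive calls is
$$\frac14+\frac7{32}<\frac12 .$$
The expected total number of runs is less than two, so the recursion terminates almost surely.

Apart from recursive calls, a run makes on average a bounded number of calls to $\hat m$ and $\hat B$, and at most $M^c$ other operations. Both $\nu^{-1}$ and $\Delta_0^{-1}$ are at most $M^c$. Proposition 4 and Lemma 1(b) thus bound the expected cost by $M^c/\Delta$, in terms of the original step.

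**Step 3: passage to the limit.** Let $\hat\theta_n$ be Algorithm 1 with exact answers at depth $n$. The exact sampler $\hat\theta_0$ is good, so every $\hat\theta_n$ is good by Step 1.

Requests depend on pilots and auxiliary draws, but never on the answers to recursive calls. We can therefore use the same random tree for every $n$. It is finite, so $\hat\theta_n(x)=\hat\theta(x)$ for all large $n$, almost surely.

Uniform integrability gives $\mathbb E\hat\theta(x)=\theta(x)$. Fatou's lemma gives $L^p$ error at most $\eta\le1$. The statement about averages follows from Lemma 1(b). ∎

### A.6 Proof of Theorem 6

Choose $p<p_2<p_1<p_*$. Put $z(t)=v(T-t)-g$. Then
$$z(t)=\int_0^tP_{t-r}F(r)\,dr,\qquad F(r)=\tilde f(T-r)+(Dg)\theta .$$
The finite-difference construction in A.4, applied to $\Psi=g$, estimates $Dg$ without bias from values of $g$. Combined with Theorem 5, it gives unbiased estimates of $F$ with $L^{p_1}$ norm at most $HM^c$. Also $\|F\|_{1/2}\le HM^c$.

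We use Proposition 2 twice, with moment exponents $p_2$ and $p$. The Hölder exponents come from Lemma 1(c), applied to the pairs $p_2<p_1$ and $p<p_2$.

To meet (3.1), average the estimator of Theorem 5 until its $L^{p_1}$ error is a sufficiently small inverse power of $M$. Lemma 1(c) turns it into a sampler of size $M^c$, and applying $\Pi$ gives a pilot. Both uses of Proposition 2 are then valid with some $t_*=M^{-c}$ independent of $\Delta$. We require $\Delta\le t_*$.

**Values.** For $\psi=F(r,\cdot)$ and $0\le\rho<\Delta$,
$$P_\rho\psi=\psi+\mathcal L\int_0^\rho P_\ell\psi\,d\ell=\psi+(\mathcal T\psi)(\rho)\,\theta .$$
By Lemma 1 and Proposition 2, this has unbiased estimates with $L^{p_2}$ norm at most $HM^c$.

Draw $r$ uniformly from $[0,t]$, and write $t-r=k\Delta+\rho$ with $0\le\rho<\Delta$. Run the simulator for $k$ steps from $x$. Estimate $P_\rho F(r)$ at the endpoint, and multiply by $t$. The result is unbiased for $z(t,x)$. Its $L^{p_2}$ norm is at most $THM^c$, and its expected cost is at most $(1+T)M^c/\Delta$.

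**Derivatives.** By (3.4), $\|z\|_{1/2}\le(1+T)HM^c$. Lemma 1(c) gives samplers of $z$ and $F$ with moment exponent $p$. If $t\le t_*$, apply Proposition 2 to $Dz=\mathcal TF$.

If $t>t_*$, consider $r\mapsto(r/t_*)\,z(t-t_*+r)$ on $[0,t_*]$. It starts at zero and ends at $z(t)$. Duhamel's formula gives
$$Dz(t)=\mathcal T\bar F(t_*),\qquad\bar F(r)=\frac{rF(t-t_*+r)+z(t-t_*+r)}{t_*}.$$
Apply Proposition 2 to $\bar F$. Adding $g$ and the estimate of $Dg$ completes the proof. ∎

### A.7 Proof of Theorem 7

We use Theorem 5 with $s=1$ and $p=11/10$, so all exponents are absolute. Total variation errors add along an adaptive sequence of transitions. By splitting long transitions, it suffices to sample $X_t^x$ for $t\le M^{-c}$ within any total variation error $\varepsilon_1$, at expected cost $(M/\varepsilon_1)^c/\Delta$.

We first show that, for $r\le1$,
$$d_{\rm TV}\big(\operatorname{Law}(X_r^x),\ \mathcal N(x,2ra(x))\big)\le M^c\sqrt r. \tag{A.9}$$
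Let $\psi$ be smooth with bounded derivatives and $|\psi|\le1$. Let $Y_\ell\sim\mathcal N(x,2\ell a(x))$. Duhamel's formula gives
$$P_r\psi(x)-\mathbb E\psi(Y_r)=\int_0^r\mathbb E\Big[\big((a-a(x)):\nabla^2+b\cdot\nabla\big)P_{r-\ell}\psi\,(Y_\ell)\Big]d\ell .$$
Integrate the second-order term by parts once against the Gaussian density. The resulting factors are $\nabla a$ and $(a(Y_\ell)-a(x))(2\ell a(x))^{-1}(Y_\ell-x)$. Both have expected norm at most $M^c$. The integrand is thus bounded by $M^c\sup|\nabla P_{r-\ell}\psi|$, and (3.4) proves (A.9).

Now average the estimator of Theorem 5 and apply $\Pi$. Since $\mathcal C$ is bounded, this gives $\bar\theta(x)\in\mathcal C$ with $L^2$ error at most $\zeta$, at expected cost $(M/\zeta)^c/\Delta$.

Fix $r\in(0,t)$. Run $n$ Euler steps on $[0,t-r]$, using a fresh $\bar\theta$ and the Cholesky factor of its diffusion matrix at each step. Call the endpoint $\bar X$. The Cholesky map is $M^c$-Lipschitz on $\mathcal C$. Couple the scheme with the exact diffusion driven by the Cholesky factor of $a$, which has the same law as $X$. Itô's isometry and Grönwall's inequality give, for $t\le M^{-c}$,
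$$\mathbb E|\bar X-X_{t-r}^x|^2\le M^c(n^{-1}+\zeta^2).$$

Return a sample of $\mathcal N(\bar X,2r\bar a(\bar X))$. By Pinsker's inequality, for diffusion matrices $a,a'$ from $\mathcal C$,
$$d_{\rm TV}\big(\mathcal N(y,2ra),\mathcal N(y',2ra')\big)\le M^c\big(|y-y'|/\sqrt r+|a-a'|\big).$$
Together with (A.9), this bounds the total variation error by
$$M^c\big(\sqrt r+(n^{-1/2}+\zeta)/\sqrt r\big).$$
Take $\zeta=r$ and $n=\lceil r^{-2}\rceil$, with $r=(\varepsilon_1/M)^c$ for a large enough $c$. If $t\le r$, return a sample of $\mathcal N(x,2t\bar a(x))$ instead. Its error is at most $M^c(\sqrt r+\zeta)$. ∎

### A.8 Proof of Theorem 8

**Part (a).** Constants $C$ may depend on the fixed parameters. The construction uses only two coordinates, so we take $d=2$.

Let $\mathcal L_0$ be the Laplacian. Choose a smooth $\chi$ supported in the unit disc, with $\partial_2\chi(0)>0$ and with derivatives up to order $s+1$ bounded by one. For small $h$, put
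$$\Psi=h^{s+1}\chi(\cdot/h),\qquad\beta=(\partial_2\Psi,-\partial_1\Psi),\qquad\mathcal L_1=\mathcal L_0+\beta\cdot\nabla .$$
Both generators satisfy Assumption 1. Their drifts at zero differ by at least $\beta_1(0)=h^s\partial_2\chi(0)$.

*Information in one query.* Under $\mathcal L_0$, let $X=x+\sqrt2W$. Write $P_t$ and $p_t$ for its semigroup and transition density. Let
$$N_t=2^{-1/2}\int_0^t\beta(X_r)\cdot dW_r,$$
and let $\mathcal E$ be its stochastic exponential. By Girsanov's theorem, the likelihood ratio of one query is $\mathbb E[\mathcal E_\Delta\mid X_\Delta]$.

Let $T_h$ be the time spent in the disc of radius $h$ before $\Delta$. Uniformly in $x$,
$$\mathbb ET_h\le\int_0^\Delta\min(1,h^2/4r)\,dr\le Ch^2\log(1/h).$$
The Markov property gives $\mathbb ET_h^2\le2(\sup_x\mathbb ET_h)^2$. We have $\langle N\rangle_\Delta\le Ch^{2s}T_h\le Ch^{2s}$, and hence $\|\sup_{t\le\Delta}|\mathcal E_t-1|\|_{L^4}\le Ch^s$. Since $\mathcal E-1-N=\int(\mathcal E-1)\,dN$,
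$$\mathbb E(\mathcal E_\Delta-1-N_\Delta)^2\le Ch^{2s}\|\langle N\rangle_\Delta\|_{L^2}\le Ch^{4s+2}\log(1/h). \tag{A.10}$$

Next let $\psi$ be smooth and compactly supported, with $\mathbb E\psi(X_\Delta)^2\le1$. Itô's isometry and integration by parts give
$$\begin{aligned}|\mathbb E[N_\Delta\psi(X_\Delta)]|&=\Big|\int_0^\Delta\!\!\int p_r(x,z)\,\beta(z)\cdot\nabla P_{\Delta-r}\psi(z)\,dz\,dr\Big|\\&\le\int_0^\Delta\!\!\int|\Psi|\,|\nabla_zp_r|\,|\nabla P_{\Delta-r}\psi|\,dz\,dr .\end{aligned}$$
The second derivatives cancel because $\beta$ is a rotated gradient. The planar Gaussian kernel satisfies
$$|\nabla P_t\psi|^2\le\frac{P_t\psi^2}{2t},\qquad\int_{|z|\le h}\frac{|\nabla_zp_r|^2}{p_r}\,dz\le C\min(r^{-1},h^2r^{-2}).$$
By Cauchy–Schwarz and duality,
$$\big\|\mathbb E[N_\Delta\mid X_\Delta]\big\|_{L^2}\le Ch^{s+1}\int_0^\Delta\frac{\min(r^{-1/2},h/r)}{\sqrt{\Delta-r}}\,dr\le Ch^{s+2}\log(1/h).$$
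Since $s\ge1$, this and (A.10) bound the chi-square divergence of one query by $Ch^{2s+4}\log^2(1/h)$, uniformly in $x$.

By the chain rule, the Kullback–Leibler divergence of $Q$ adaptive queries is at most $Q$ times this bound. Take $h$ to be a small multiple of $(Q\log^2Q)^{-1/(2s+4)}$. By Pinsker's inequality, the two laws of the data are within $1/2$ in total variation. Le Cam's two-point argument gives the claim for $\theta(0)$.

*The Hessian.* Let $g$ be smooth, compactly supported and equal to $x_1$ near zero. Let $\tilde f=-\mathcal L_0g$. Under $\mathcal L_0$, the solution is $g$. Under $\mathcal L_1$, with semigroup $P^1$, the difference $z=v(0,\cdot)-g$ satisfies
$$z=\int_0^TP_t^1\beta_1\,dt,\qquad\mathcal L_1z=P_T^1\beta_1-\beta_1 .$$
As $h\to0$, we have $P_T^1\beta_1(0)=o(h^s)$, because the probability of ending in the disc of radius $h$ tends to zero. Also $|\nabla z|\le Ch^s$ by (3.4). Hence
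$$\operatorname{tr}\nabla^2z(0)=-\beta_1(0)+o(h^s),$$
and the same two-point argument applies.

*The strong simulator.* Take $\sigma=I$ and a constant drift $b$. Each query reveals only one $\mathcal N(\Delta b,2\Delta I)$ vector. Two drifts whose distance is a small multiple of $Q^{-1/2}$ give the claim.

**Part (b).** Choose orthonormal vectors $n_1,n_2\in\mathbb R^d$ with entries bounded by $2/\sqrt d$. Let $(r,\varphi)$ be polar coordinates of $(n_1\cdot x,n_2\cdot x)$.

Fix smooth functions $\chi,\psi:[0,\infty)\to[0,1]$. Let $\chi$ be supported in $[1,6]$ and equal to one on $[2,5]$. Let $\psi$ be supported in $[3,4]$, with $\psi(7/2)=1$. Put $S=\sqrt d$ and
$$\mathcal L_j=\sum_i\partial_{ii}+S\chi(r)\,\partial_\varphi^2+jS\psi(r)\,\partial_\varphi,\qquad j=0,1.$$
We have $a\succeq I$. Every Cartesian coefficient of the last two terms contains an entry of $n_1$ or $n_2$ as a factor, which offsets $S$. Thus Assumption 1 holds with $K$ independent of $d$. At $x=\frac72n_1$, the two drifts differ by $\frac72S>2$.

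The components orthogonal to $n_1,n_2$ are Brownian motions, independent of the planar component and with the same law under both generators. The planar component can be realized by rotating a planar Brownian motion $Y$, with the Laplacian as generator, through the angle
$$\Theta_t^j=\int_0^t\sqrt{2S\chi(|Y_\ell|)}\,dW'_\ell+jS\int_0^t\psi(|Y_\ell|)\,d\ell .$$
Here $W'$ is a scalar Brownian motion independent of $Y$. Given $Y$, the angle $\Theta^j_\Delta$ is Gaussian with variance $V=2S\int_0^\Delta\chi(|Y_\ell|)\,d\ell$. If $Y$ avoids the annulus $3\le r\le4$, the two conditional laws coincide.

Let $t_0=d^{-1/4}\le\Delta$. Outside an event of probability at most $Ct_0^{-1}e^{-c/t_0}$, the path $Y$ oscillates by at most one on every subinterval of $[0,\Delta]$ of length $t_0$. Such a path, if it meets the annulus, spends time at least $t_0$ where $\chi=1$. Then $V\ge2d^{1/4}$.

By its Fourier series, a Gaussian of variance $V$ reduced modulo $2\pi$ is within $\sum_{k\ge1}e^{-k^2V/2}$ of the uniform law in total variation, whatever its mean. Therefore the two transition laws are within $C\exp(-cd^{1/4})$ of each other, uniformly in the starting point.

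After $Q$ adaptive queries, the distance is at most $CQ\exp(-cd^{1/4})$. An estimator with the stated accuracy distinguishes the two generators with probability at least $3/4$, so this distance must be at least $1/2$. The claim follows for large $d$. ∎

## References

B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36, 1965.

V. Bally and A. Kohatsu-Higa. A probabilistic interpretation of the parametrix method. *Annals of Applied Probability*, 25, 2015.

E. Gobet, M. Hoffmann, and M. Reiß. Nonparametric estimation of scalar diffusions based on low frequency data. *Annals of Statistics*, 32, 2004.

L. P. Hansen and J. A. Scheinkman. Back to the future: Generating moment implications for continuous-time Markov processes. *Econometrica*, 63, 1995.

P. Henry-Labordère, X. Tan, and N. Touzi. Unbiased simulation of stochastic differential equations. *Annals of Applied Probability*, 27, 2017.

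P. Henry-Labordère, N. Oudjane, X. Tan, N. Touzi, and X. Warin. Branching diffusion representation of semilinear PDEs and Monte Carlo approximation. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 55, 2019.

M. Hutzenthaler, A. Jentzen, and P. von Wurstemberger. Overcoming the curse of dimensionality in the approximative pricing of financial derivatives with default risks. *Electronic Journal of Probability*, 25, 2020.

Y. Jia, D. Ouyang, H. Pham, and X. Y. Zhou. A zeroth-order deep learning method for fully nonlinear parabolic partial differential equations with unknown coefficients. arXiv:2606.24999, 2026.

H. Kunita. *Stochastic Flows and Jump-Diffusions*. Springer, 2019.

D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 17, 2011.

W. Mou and Y. Zhu. On Bellman equations for continuous-time policy evaluation I: Discretization and approximation. arXiv:2407.05966, 2024.

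R. Nickl. Consistent inference for diffusions from low frequency measurements. *Annals of Statistics*, 52, 2024.

P. C. B. Phillips. The problem of identification in finite parameter continuous time models. *Journal of Econometrics*, 1, 1973.

B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 26, 1990.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

C. Yao, Y. P. Zhang, L. Yang, and Y. Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915, 2026.

Y. Zhu, Y. P. Zhang, and H. Zhang. Optimal-PhiBE: A PDE-based model-free framework for continuous-time reinforcement learning. arXiv:2506.05208, 2025.
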